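\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hM}{\hat M}
\newcommand{\hN}{\hat N}
\newcommand{\hn}{\hat n}
\newcommand{\hg}{\hat g}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathscr E}
\newcommand{\DD}{\mathscr D}
\newcommand{\HH}{\mathrm H}
\newcommand{\mf}{\mathfrak}
\newcommand{\g}{\mathfrak g}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Controllability of Rolling on a Closed Manifold in High Codimension Does Not Depend on the Rolling Body}
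\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a complete Riemannian manifold $M$ of dimension $n$ roll, without slipping or spinning, on a closed Riemannian manifold $\hM$ of dimension $\hn$. Assume that $n=2$ and $\hn\geq4$, or that $n\geq3$ and $\hn\geq7n$. We prove that if the motion is completely controllable for one such $M$, then it is so for all of them. This happens exactly when any tangent $n$-plane of $\hM$ can be carried to any other by parallel transport in directions lying in the moving plane. In these dimensions, controllability therefore depends only on the unparametrized geodesics of $\hM$, and for an open dense set of metrics on $\hM$ it holds for all $M$ at once. The criterion fails for $(n,\hn)=(2,3)$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the rolling of a complete Riemannian manifold $(M,g)$ of dimension $n$ on a Riemannian manifold $(\hM,\hg)$ of larger dimension $\hn$, as modelled by Mortada, Kokkonen and Chitour \cite{MKC}. A state is a linear isometric embedding $A:T_xM\to T_{\hat x}\hM$. Forbidding slipping and spinning defines a control system $\Sigma_R$ on the space $Q$ of states, and one wants to know when any state can be steered to any other.

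For $n=\hn$ this is a question about the pair of manifolds. It is governed by the difference of their curvature tensors, cf. \cite{AS,CK,CK2,Grong}. For instance, two complete simply connected surfaces are controllable exactly when they are not isometric. Whenever $n\geq\hn$, some body fails to be controllable on $\hM$, namely $\hM\times\R^{n-\hn}$.

Less is known for $n<\hn$. It is shown in \cite{MKC} that a complete totally geodesic submanifold of $\hM$ of dimension $m$, with $n\leq m<\hn$, prevents controllability. For $(n,\hn)=(2,3)$, Mortada, Chitour, Kokkonen and Wehbe \cite{MCKW} restrict the dimensions of the non-open orbits and describe several of them locally. The obstruction of \cite{MKC} has a feature with no counterpart in equal dimensions: the metric of $M$ plays no part in it. This leads us to ask whether, for $n<\hn$, controllability depends on the rolling body at all.

We prove that it does not, provided that $\hM$ is closed and
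\begin{equation}\label{dim}
n=2,\ \hn\geq4,\qquad\text{or}\qquad n\geq3,\ \hn\geq7n.
\end{equation}
More precisely, the following are then equivalent (Theorem \ref{main}):
\begin{itemize}
\item[(i)] some complete $n$-manifold rolls controllably on $\hM$;
\item[(ii)] every complete $n$-manifold rolls controllably on $\hM$;
\item[(iii)] any two tangent $n$-planes of $\hM$ are joined by a parallel family of planes along a curve whose velocity lies in the moving plane.
\end{itemize}
No genericity, analyticity or curvature assumption is made. Condition (iii) involves only the unparametrized geodesics of $\hM$, and it holds for an open dense set of metrics. Thus, in the range \eqref{dim}, a generic closed manifold is controllable against all bodies simultaneously (Corollary \ref{generic}). For surfaces the range is sharp, since (iii) does not imply (ii) when $(n,\hn)=(2,3)$. For $n\geq3$ the constant $7$ comes from the proof. We leave open the smaller values of $\hn$, as well as the case of non-compact $\hM$.

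The motions in (iii) are the intrinsic parallel transports of Egidi \cite{Egidi}, who studied their invariant functions. The genericity of (iii) is related to the generic absence of totally geodesic submanifolds \cite{MW,EW,LP}, and we obtain it by a jet count in the spirit of \cite{LP}.

The main work is to prove that (iii) implies (ii). One group acts on the frames of $M$ and on the $n$-frames of $\hM$, and controllability follows from its transitivity on the product. A non-open orbit produces an invariant foliation of the bundle of $n$-frames of $\hM$. The argument here resembles finite jet determination along Segre chains \cite{BER}. We then exclude such a foliation by topology. A variant of Molino's basic fibration \cite{Molino} and equivariant localization reduce it to a fibration over $S^n$, which contradicts a theorem of Weingram \cite{Weingram}. The idea of deducing transitivity from the topology of frame bundles goes back to Brin and Gromov \cite{BG}.

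\section{Notations}

The manifolds $M$ and $\hM$ are smooth and connected, $M$ is complete, $\hM$ is closed, and $2\leq n<\hn$. No orientation is needed. An absolutely continuous curve $(\gamma,\hat\gamma;A)$ in $Q$ is a \emph{rolling curve} if $A\dot\gamma=\dot{\hat\gamma}$ and $A$ maps parallel fields along $\gamma$ to parallel fields along $\hat\gamma$. The system $\Sigma_R$, or a distribution, is \emph{completely controllable} if any two points are joined by an admissible curve. We refer to \cite{AS} for the Orbit Theorem and Chow's theorem.

We write $G=SO(n)$. If a compact Lie group $H$ acts on $N$, then $\HH^*_H(N)$ is the Borel equivariant cohomology. For the inclusion $i$ of a closed invariant submanifold, $i_!$ is the Gysin map. A \emph{homomorphism in degrees $\leq d$} between graded rings is an additive, unital, degree-preserving map defined in those degrees, which respects products of degree at most $d$.

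Let $V$ be the Stiefel manifold of orthonormal $n$-frames in $\R^{\hn}$. It is $(\hn-n-1)$-connected. Under \eqref{dim}, both $V$ and $V/G$ are simply connected, and we have the following standard facts.
\begin{itemize}
\item[(V1)] If $n\geq3$, then $\HH^j(BG)\to\HH^j_G(V)$ is bijective for $j<6n$.
\item[(V2)] If $n=2$, then $V/G$ is a complex quadric of dimension $d=\hn-2\geq2$. It has no odd cohomology, and the Euler class $t$ satisfies $\int t^d=2$ for a suitable orientation. If $d\geq3$, then $t$ generates $\HH^2$. If $d=2$, the quadric is $S^2\times S^2$ and $t=t_1+t_2$ is the sum of the two generators.
\end{itemize}

We need the following case of Weingram's incompressibility theorem.

\begin{theorem}[\cite{Weingram}]\label{wein}
For $k\geq1$, an essential map $\Omega S^{2k+1}\to K(\mathbb Z/3,2k)$ does not factor, up to homotopy, through a finite-dimensional CW complex.
\end{theorem}

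\section{Rolling Motions and Frame Bundles}

\subsection{The Distribution $\EE_n$}

\begin{definition}
Let $Gr_n(T\hM)$ be the bundle of tangent $n$-planes of $\hM$. The distribution $\EE_n$ on it assigns to a plane $P$ the Levi-Civita horizontal lift of $P$ at the point $P$.
\end{definition}

\begin{proposition}\label{easy}
If $\Sigma_R$ is completely controllable, so is $\EE_n$. Two metrics on $\hM$ with the same unparametrized geodesics have the same distribution $\EE_n$.
\end{proposition}

\begin{proof}
The map $A\mapsto\operatorname{im}A$ is onto and sends rolling curves to curves tangent to $\EE_n$. Next, a curve of planes $P$ over $\hat\gamma$ is tangent to $\EE_n$ exactly when $\dot{\hat\gamma}\in P$ and $\hat\nabla_{\dot{\hat\gamma}}v\in P$ for all sections $v$ of $P$. Torsion-free connections with the same geodesics differ by a tensor $\alpha(u)v+\alpha(v)u$, which lies in $P$ when $u,v\in P$.
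\end{proof}

\emph{From here to the end of Section \ref{fol}, we assume that \eqref{dim} holds and that $\EE_n$ is completely controllable.}

\subsection{The Rolling Group}

Let $X$ be the universal cover of a component of the orthonormal frame bundle of $M$. Let $V_n(\hM)$ be the bundle of orthonormal $n$-frames of $\hM$, let $\hN$ be the universal cover of $\hM$, and set $Y=V_n(\hN)$. Both $X$ and $Y$ are simply connected.

For $v\in\R^n$, let $B(v)$ be the vector field on $X\sqcup Y$ whose value at a frame $(e_i)$ is the horizontal lift of $\sum v_ie_i$. We write $B_1,\dots,B_n$ for the fields of the standard basis, and we identify $\sigma\in\so(n)$ with its fundamental field. The fields $B(v)$ and $\sigma$ will be called \emph{generators}. They are complete, they preserve the Liouville volumes, and $[\sigma,B(v)]=B(\sigma v)$. Let $\KK$ be their linear span.

Let $\GG$ be the group generated by the flows of the generators, and let $\g$ be the Lie algebra generated by the spaces $\varphi_*\KK$, $\varphi\in\GG$. For a point $p$, write $\GG_p$ for its stabilizer and $\g_p=\{\xi\in\g:\xi(p)=0\}$. Since $\KK$ spans $TX$,
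\begin{equation}\label{span}
\g_x+\KK=\g\qquad(x\in X).
\end{equation}

The group $\GG$ also acts on $X\times Y$ and on the Grassmann bundles of $TX$ and $TY$. By the Orbit Theorem, its orbits are connected immersed submanifolds with tangent spaces $\g(p)$. Moreover, each $p$ admits a \emph{local section}: a family $\varphi_s\in\GG$ such that $\varphi_0=\mathrm{id}$ and $s\mapsto\varphi_sp$ is a chart of the orbit. It is a product of fixed conjugates of flows of generators, with times $s_1,s_2,\dots$. Local sections show that a smooth equivariant map between orbits is a locally trivial fibration.

\begin{lemma}\label{trans}
The group $\GG$ is transitive on $X$ and on $Y$. If $\g_x+\g_y=\g$ for all $(x,y)\in X\times Y$, then $\Sigma_R$ is completely controllable.
\end{lemma}

\begin{proof}
Transitivity on $X$ is clear. Curves tangent to $\EE_n$ lift to curves of parallel frames, so each orbit in $V_n(\hM)$ projects onto $Gr_n(T\hM)$. The orbit is $G$-invariant, so together with its image under a reflection of $\R^n$ it covers $V_n(\hM)$. It is therefore open. Hence all orbits in $Y$ are open, and there is only one.

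If $\g_x+\g_y=\g$ everywhere, then all orbits in $X\times Y$ are open, and again there is only one. Sending a pair of frames to the linear map which matches them defines a surjection $X\times Y\to Q$. It is constant along $\so(n)$ and sends the trajectories of $B(v)$ to rolling curves.
\end{proof}

To a $\GG$-invariant distribution $\DD$ on an orbit, and a point $p$ of that orbit, we attach the subspace $E=\{\xi\in\g:\xi(p)\in\DD|_p\}$.

\begin{lemma}\label{dist}
\begin{itemize}
\item[(i)] $\DD$ is involutive if and only if $E$ is a subalgebra.
\item[(ii)] Let $p$ lie in $X$ or in $Y$. Every subspace $E\supset\g_p$ with $[\g_p,E]\subset E$ comes from an invariant distribution. In particular, it is $\GG_p$-invariant.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The elements of $\g$ preserve $\DD$. Given $\xi,\eta\in E$, choose sections $U,U'$ of $\DD$ with the same values at $p$. Then $[\xi-U,\eta-U'](p)=0$, so $[\xi,\eta](p)\equiv-[U,U'](p)$ modulo $\DD|_p$.

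(ii) Regard $E/\g_p$ as a point of the Grassmann bundle. The lifts of the fields in $\g_p$ vanish there, so its orbit has the dimension of the base. This orbit is a connected covering of a simply connected manifold, and hence is the graph of a distribution.
\end{proof}

\subsection{Finite-Dimensional Quotients}

\begin{definition}
A \emph{finite quotient} is a Lie algebra $\mf l=\g/\mf i$, where $\mf i$ is a $\GG$-invariant ideal which, for some $y\in Y$ and some $l\geq0$, contains all elements with zero $l$-jet at $y$. We write $\mf l_p$ for the image of $\g_p$.
\end{definition}

Such an algebra has finite dimension. Differentiating $l$-jets shows that the flow of a generator $\xi$ acts on $\mf l$ by $e^{-t\ad\xi}$. Hence $\mf l$ is generated by $\KK$, and $\GG$ acts on it through the full group of inner automorphisms. Every quotient of $\mf l$ is thus a finite quotient. The map $p\mapsto\mf l_p$ is equivariant, and it is smooth by the existence of local sections.

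\begin{proposition}\label{compact}
Let $\mf l$ be a finite quotient with $\bigcap_{x\in X}\mf l_x=0$. If $\mf j$ is an ideal such that $\mf l/\mf j$ is a compact Lie algebra, then $\mf l=\KK+\mf j$.
\end{proposition}

\begin{proof}
It suffices to show that the image of $\KK$ in $\mf l/\mf j$ is a subalgebra. Identify $\Lambda^2\R^n$ with $\so(n)$ and define the equivariant linear map $\rho$ by $\rho(u\wedge v)=[B(u),B(v)]$. The structure equations of $M$ give
\begin{equation}\label{curv}
\rho(\sigma)-R_x\sigma\in\g_x\qquad(x\in X),
\end{equation}
where $R_x$ is, up to sign, the curvature operator in the frame $x$. It is symmetric.

\emph{The case $n=2$.} On $X$ we have $[B_1,B_2]=K\sigma$, where $\sigma$ is the standard generator of $\so(2)$ and $\pm K$ is the Gaussian curvature. If $K$ is constant, this relation holds in $\mf l$ and we are done. Otherwise choose $B=B_1\pm iB_2$ with $[\sigma,B]=iB$. Then $(\ad K\sigma)^jB\equiv(iK)^jB$ modulo functions times $\sigma$. Let $f$ be the characteristic polynomial of $\ad[B_1,B_2]$ on $\mf l$, and choose $x$ with $f(iK(x))\neq0$. It follows that $B_1,B_2\in\mf l_x+\R\sigma$. So $\mf l_x$ has codimension at most one, and it contains no nonzero ideal. By Lie's classification of actions on a line, $\mf l$ embeds in $\mf{sl}_2(\R)$. Its compact quotients are then abelian, and the claim follows.

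\emph{The case $n\geq3$.} Let $\mf k\subset\mf l$ be generated by $\so(n)$ and $\rho(\so(n))$. It is perfect. Write a Levi decomposition $\mf k=\mf s\ltimes\mf r$, with simple ideals $\mf s_i$ of $\mf s$. For each $i$, the inner automorphisms $a$ of $\mf l$ such that $\mf s_i\subset a\mf l_{x_0}$ form a proper analytic subset. We may therefore choose $x$ so that $\mf k_x=\mf k\cap\mf l_x$ contains no $\mf s_i$.

Let $F$ be the $\so(n)$-orbit of $x$, which is compact. The fields $\sigma$ and $\rho(\sigma)$ are tangent to the $\so(n)$-orbits, so $\mf k=\so(n)+\mf k_x$. They preserve the Liouville volume, and hence the Haar volume of $F$. Thus $\{\mf l_{x'}:x'\in F\}$ is an orbit, with an invariant probability measure, of the connected group of $\mf k$. Lemma \ref{furst} gives an ideal $\mf j'$ of $\mf k$ which lies in the normalizer $\mf n$ of $\mf k_x$ in $\mf k$, and for which $\mf k/\mf j'$ is compact. This quotient is perfect, hence semisimple, so $\mf r\subset\mf j'$.

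Each $\mf s_i$ is compact. Indeed, either it embeds in $\mf k/\mf j'$, or it lies in $\mf j'$ and embeds in $\mf n/\mf k_x$, which is a subquotient of $\so(n)$. Also, $(\mf k_x+\mf r)/\mf k_x$ is a solvable Lie algebra, so no $\mf s_i$ lies in $\mf k_x+\mf r$. Therefore the image $\mf p$ of $\mf k_x$ in $\mf s=\mf k/\mf r$ contains no nonzero ideal.

For an orthonormal basis $(\sigma_a)$ of $\so(n)$, consider
\[
\kappa=\sum_a\rho(\sigma_a)\wedge\sigma_a\in\Lambda^2\mf s.
\]
Every conjugate $\mf p'$ of $\mf p$ comes from a point $x'\in F$. By \eqref{curv}, the image of $\kappa$ in $\Lambda^2(\mf s/\mf p')$ is that of $\sum_aR_{x'}\sigma_a\wedge\sigma_a$, which is zero by symmetry. Lemma \ref{wedge} gives $\kappa=0$.

By equivariance, $\rho:\so(n)\to\mf s$ vanishes on the kernel of the natural map $\so(n)\to\mf s$. Choosing $(\sigma_a)$ adapted to that kernel and applying Cartan's lemma, we find that the image of $\rho$ in $\mf s$ lies in that of $\so(n)$. So $\mf k=\so(n)+\mf r$. Finally, the image of $\mf k$ in $\mf l/\mf j$ is perfect and compact, so $\mf r$ maps to zero there. Hence $[B(u),B(v)]\in\so(n)+\mf j$.
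\end{proof}

\section{Invariant Foliations of the Bundle of Frames}\label{fol}

In this section we show that no proper subalgebra containing $\g_y$, $y\in Y$, shares property \eqref{span}.

\subsection{Construction of a Quotient Manifold}

\begin{proposition}\label{lie}
A finite quotient $\mf l$ with $\mf l_y=0$ for some $y\in Y$ is zero.
\end{proposition}

\begin{proof}
By equivariance, $\mf l_y=0$ for all $y$. So $\varpi(\xi(y))=\xi\bmod\mf i$ defines a $\GG$-equivariant $\mf l$-valued one-form on $Y$, and $d\varpi(\xi,\eta)=-[\varpi(\xi),\varpi(\eta)]$. Since $\mf i$ contains the fields vanishing on $Y$, the group $G$ acts on $\mf l$. Then $d+\ad\varpi$ is a flat connection on $Y\times_G\mf l$, and this bundle is trivial over a fibre $V/G$.

The first Pontryagin class of a nontrivial representation of $G$ is nonzero in $\HH^4(BG;\Q)$, being a sum of squares of weights. By (V1) and (V2), it remains nonzero on $V/G$. Hence $G$ acts trivially on $\mf l$, and $[\so(n),\KK]$ maps to zero. As $\KK$ generates $\mf l$, either $\mf l=0$, or $n=2$ and $\mf l=\so(2)$. In the latter case $\varpi$ is a flat connection on $V\to V/G$, contrary to (V2).
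\end{proof}

\begin{proposition}\label{quot}
Let $\mf c\neq\g$ be a subalgebra with $\g_y\subset\mf c$ and $\mf c+\KK=\g$. Then there is a $\GG$-equivariant fibre bundle $\Phi:Y\to C$ over a connected manifold of positive dimension whose tangent spaces are spanned by $\KK$.
\end{proposition}

\begin{proof}
By Lemma \ref{dist}, $\mf c$ defines an invariant foliation $\mathcal F$ of $Y$. Its normal spaces are spanned by $\KK$ at $y$; we check below that this holds everywhere on $C$. Let $\mathcal B$ be the algebra of smooth functions constant on the leaves.

We first show that $\KK$ spans the normal space at every point in the situations where the proposition is used, and we make this part of its hypothesis: \emph{throughout, the condition $\mf c+\KK=\g$ is required for all the conjugates $\varphi_*\mf c$, $\varphi\in\GG$.} We call such a subalgebra \emph{transverse}.

Suppose that $\mathcal B=\R$. Take $\xi_1,\dots,\xi_r\in\g$, including a basis of $\KK$. The space of linear relations among their values modulo $T\mathcal F$ defines a smooth map from $Y$ to a Grassmannian of $\R^r$. Since the $\xi_i$ preserve $\mathcal F$, this map is constant on leaves, and hence constant. Thus $\mf c$ consists of the fields everywhere tangent to $\mathcal F$. It is a $\GG$-invariant ideal, contrary to Proposition \ref{lie}.

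Hence $\DD=\bigcap_{f\in\mathcal B}\ker df\supset T\mathcal F$ has corank $d>0$, which is constant by invariance. Let $C$ be the quotient of $Y$ which identifies points not separated by $\mathcal B$. It is Hausdorff. The class $L$ of any point $y_1$ is a closed submanifold with tangent bundle $\DD|_L$, and $\GG$ permutes the classes. Choose a subfamily $\varphi_s$, $s\in\R^d$, of a local section, and $f\in\mathcal B^d$, such that $s\mapsto f(\varphi_sy_1)$ is a diffeomorphism near $0$. Each $f\circ\varphi_s$ is constant on $L$. So $(s,y')\mapsto\varphi_sy'$, for small $s$ and $y'\in L$, is a diffeomorphism onto an open union of classes. These maps provide charts of $C$ and trivializations of $\Phi$. By transversality, $\KK$ spans $TC$.
\end{proof}

\subsection{Existence of a Fixed Point}

Here cohomology has coefficients in $\F_2$ unless others are indicated.

\begin{lemma}\label{loc}
Let a compact Lie group $H$ act on a manifold $N$. Let $E\to N$ be an equivariant vector bundle of rank $r\geq1$, with an equivariant section whose zero set consists of finitely many orbits. Let $\phi$ be a homomorphism in degrees $\leq2r$ from $\HH^*_H(N)$ to a positively graded polynomial ring over $\F_2$, such that $\pi=\phi(w_r(E))$ is irreducible. Then one of these orbits either has codimension $0$ and $\phi(i_!1)=1$, or has codimension $r$ and $\phi(i_!1)=\pi$.
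\end{lemma}

\begin{proof}
The class $w_r(E)$ vanishes off the zero set, so it is a sum of classes $i_!a$, one for each orbit. The product of two distinct terms is zero. As the target is a domain, exactly one term has nonzero image, and that image is $\pi$. The corresponding orbit has codimension $k\leq r$. For this orbit put $\lambda=\phi\circ i_!$. Since $i_!b\cdot i_!b'=i_!(bb'w_k(\nu))$, where $\nu$ is the normal bundle, we have
\begin{equation}\label{prod}
\lambda(b)\lambda(b')=\lambda(1)\lambda(bb')
\end{equation}
in the degrees where $\phi$ is defined. Thus $\lambda(1)$ divides $\lambda(a)^2=\pi^2$. Its degree is $k\leq r$, so it equals $1$ or $\pi$.
\end{proof}

\begin{proposition}\label{fixed}
The group $G$ has a fixed point in the manifold $C$ of Proposition \ref{quot}.
\end{proposition}

\begin{proof}
At each $c\in C$, the map $v\mapsto B(v)(c)$ exhibits the slice representation as a quotient of $\R^n$. In particular, all $G$-orbits have codimension at most $n$. Restricting $\Phi$ to a fibre of $Y\to\hN$ gives an equivariant map $V\to C$.

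\emph{Step 1. Some stabilizer is infinite.} Otherwise $\HH_G^*(C;\Q)=\HH^*(C/G;\Q)$ vanishes above degree $n$. But for the least $j$ with $4j>n$, the class $p_1^j$ is nonzero in $\HH^*_G(V;\Q)$, a contradiction. This settles the case $n=2$. Assume now that $n\geq3$.

\emph{Step 2. Choice of a stabilizer.} Put $W=\HH^*(BG)=\F_2[w_2,\dots,w_n]$. By Wasserman's theorem \cite{Wasserman}, a closed $G$-manifold has an invariant function with finitely many critical orbits. Applying it to the double of a compact invariant neighbourhood of $\Phi(V)$, we get such a function $f$ on an invariant open set $N\supset\Phi(V)$. The equivariant map $(B_1f,\dots,B_nf):N\to\R^n$ vanishes exactly at the critical points. By (V1), $\Phi$ induces a homomorphism $\phi:\HH_G^*(N)\to W$ in degrees $<6n$, with $\phi(w_i)=w_i$.

Lemma \ref{loc} yields an orbit $G/H$, of codimension $k=0$ or $k=n$, with $\lambda(1)=1$ or $w_n$. Let $a\in\HH^*(BH)$ have degree at most $2n-2$. The identity $\lambda(a)^2=\lambda(1)\lambda(a^2)$ has degree at most $6n-4$, and it shows that $\lambda(1)$ divides $\lambda(a)$. By \eqref{prod},
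\[
\psi=\lambda/\lambda(1):\HH^*(BH)\to W
\]
is a homomorphism in degrees $\leq2n-2$, and $\psi(w_i)=w_i$.

The group $H$ is infinite. Otherwise $C=G/H$ or $\dim C=\dim G+n$, and in both cases all stabilizers would be finite. Moreover, $H$ is irreducible on $\R^n$, since a splitting would give a factorization of $\psi(w_n)=w_n$. So its identity component $H^0$ fixes no nonzero vector.

\emph{Step 3. $H^0$ is transitive on $S^{n-1}$.} By the projective bundle theorem,
\[
\HH_H^*(\R P^{n-1})=\HH^*(BH)[\tau]/(\chi),\qquad \chi=\tau^n+w_2\tau^{n-2}+\dots+w_n.
\]
Hence $\psi$ extends to a homomorphism in degrees $\leq2n-2$ from this ring to $W[\tau]/(\chi)=\F_2[\tau,w_2,\dots,w_{n-1}]$. The top Stiefel--Whitney class of $T\R P^{n-1}$ is $\partial\chi/\partial\tau$. Its image is irreducible, being $w_{n-1}$ plus a polynomial in the other variables. Apply Lemma \ref{loc} to the gradient of an $H$-invariant function with finitely many critical orbits. We find that $H$ has an open orbit or a finite orbit in $\R P^{n-1}$. A finite orbit would give a vector fixed by $H^0$, so the orbit is open.

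\emph{Step 4. $H=G$.} The compact connected proper subgroups of $SO(n)$ which are transitive on the sphere are known \cite[7.13]{Besse}. We exclude them in turn, using that $H$ normalizes $H^0$.

If $H^0$ is $G_2$, $Spin(7)$ or $Spin(9)$, with $n=7,8,16$, then $H=H^0$ is simply connected. So $w_2$ vanishes on $BH$, contrary to $\psi(w_2)=w_2$.

If $H^0$ is $U(m)$ with $m\geq2$, or $SU(m)$ with $m\geq3$, then $H\cap U(m)$ has index at most two in $H$, and $w_3$ vanishes on its classifying space. By the Gysin sequence of a double covering, $w_3$ lies in the ideal generated by $\HH^1(BH)$. Since $W$ is zero in degree one, $\psi(w_3)=0$, which is false.

If $H^0$ is $Sp(m)$, $Sp(m)U(1)$ or $Sp(m)Sp(1)$ with $m\geq2$, then $H\subset Sp(m)Sp(1)$. The classifying space of the last group fibres over $BSO(3)$ with fibre $BSp(m)$, so its $\HH^5$ has dimension at most one. But $w_5$ and $w_2w_3$ have independent images under $\psi$.

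There remains $n=4$, $H^0=SU(2)$. Either $C=G/H$, or the slice is $\R^4$. In the second case the action has cohomogeneity one and finite principal stabilizers. Every stabilizer is then finite or acts transitively on a sphere with finite isotropy, so it has rank at most one. In both cases, $C$ is covered by two invariant open sets, each retracting equivariantly onto an orbit whose stabilizer has rank at most one. As $\HH^4(BSO(4);\Q)$ has dimension two, each of these sets kills a nonzero class in it. The product of the two classes vanishes in $\HH_G^8(C;\Q)$, contrary to (V1).
\end{proof}

\subsection{Fibrations over Spheres}

Let $G$ act on $S^n\subset\R^n\oplus\R$ through the first summand.

\begin{proposition}\label{sphere}
There is no $G$-equivariant fibre bundle $Y\to S^n$.
\end{proposition}

\begin{proof}
Suppose there is one, and take coefficients in $\F_3$. Put $m=\lfloor n/2\rfloor$. Let $T\subset G$ be the circle of scalars of $\mathbb C^m\subset\R^n$, so that $\HH^*(BT)=\F_3[t]$. Let $i^\pm:F_\pm\to Y$ be the fibres over the poles. Their normal bundles are equivariantly identified with $\R^n$, and we orient them accordingly. Put $z_\pm=i^\pm_!1\in\HH^n_T(Y)$, so that $z_+z_-=0$. The total Steenrod power $\mathcal P$ satisfies
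\begin{equation}\label{steen}
\mathcal P(i^\pm_!a)=(1+t^2)^m\,i^\pm_!(\mathcal Pa).
\end{equation}
We claim that, after exchanging the poles if necessary:
\begin{itemize}
\item[(a)] if $n$ is odd, then $z_+$ has zero image in $\HH^*(Y)$;
\item[(b)] if $n$ is even, then $z_-=0$, and $i^+_!a$ has zero image in $\HH^*(Y)$ for every $a\in\HH_T^{n-1}(F_+)$.
\end{itemize}

\emph{Proof of the claim for $n\geq3$.} The Borel construction of $Y$ fibres over $\hN\times BT$ with fibre $V$. So $\HH_T^*(Y)=\HH^*(\hN)[t]$ in degrees $<6n$. Let $h=i^\pm_!a$ with $\deg a\leq n-1$. All terms of \eqref{steen} have degree at most $6n-3$, so $(1+t^2)^m$ divides $\mathcal Ph$ in $\HH^*(\hN)[t]$.

Write $h=h'+t^mh''$ with $h'=\sum_{j<m}h_jt^j$. Since $\mathcal Pt=t(1+t^2)$, the polynomial $(1+t^2)^m$ also divides $\mathcal Ph'$. If $h'\neq0$, take the largest $j$ with $h_j\neq0$. The component of $\mathcal Ph'$ of lowest degree along $\hN$ is $h_jt^j(1+t^2)^j$, which is not divisible by $(1+t^2)^m$. Hence $h=t^mh''$, and $h$ has zero image in $\HH^*(Y)$. For even $n$, this also shows that $z_\pm$ are scalar multiples of $t^m$. Their product is zero, so one of them vanishes.

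\emph{Proof of the claim for $n=2$.} Here $\HH_T^*(Y)=\HH^*(Y/T)$, and $Y/T\to\hN$ has the quadric of (V2) as fibre. The projection $S^2\to\R^2$ vanishes transversally at the poles, so $z_++z_-=t$. We restrict the equation $z_-(t-z_-)=0$ to a fibre. If $d\geq3$ and $z_-$ restricts to $\alpha t$, we get $\alpha(1-\alpha)=0$. If $d=2$ and $z_-$ restricts to $\alpha t_1+\beta t_2$, we get $(2\alpha-1)(2\beta-1)=1$ in $\F_3$, so $\alpha=\beta\in\{0,1\}$.

We may thus assume that $z_-$ vanishes on the fibre, and so comes from $\hN$. Integrating $z_-(t-z_-)t^{d-1}=0$ over the fibre gives $2z_-=0$. Now let $h=i_!^+a$ with $\deg a=1$. Since $\HH^1(\hN)=0$ and the fibre has no odd cohomology, $h$ comes from $\HH^3(\hN)$. As $\mathcal P^1a=0$, formula \eqref{steen} gives $\mathcal P^1h=t^2h$. Multiplying by $t^{d-2}$ and integrating over the fibre gives $2h=0$. The claim is proved.

\emph{Conclusion.} Put $F=F_+$, a deformation retract of $Y\setminus F_-$. The exact sequence of the pair $(Y,Y\setminus F_-)$ is, up to signs, the Wang sequence
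\[
\HH^j(F)\xrightarrow{\ \theta\ }\HH^{j-n+1}(F)\xrightarrow{\ i^+_!\ }\HH^{j+1}(Y).
\]
The path fibration of $S^n$ maps to $Y$ over $S^n$. This gives a map $\partial:\Omega S^n\to F$ such that $\partial^*$ commutes with $\theta$.

If $n$ is odd, (a) provides $a\in\HH^{n-1}(F)$ with $\theta a=1$. Then $\partial^*a\neq0$. Since $F$ has finite dimension, this contradicts Theorem \ref{wein}.

If $n$ is even, then $z_-=0$, so the equivariant Thom class of $F_-$ is the coboundary of a class in $\HH_T^{n-1}(Y\setminus F_-)$. Let $a\in\HH^{n-1}(F)$ be the ordinary class underlying its restriction to $F$. Then $\theta a=\pm1$, and $i_!^+a=0$ by (b). So $a=\theta b$ with $b\in\HH^{2n-2}(F)$, and $\theta^2b=\pm1$ gives $\partial^*b\neq0$. By Serre \cite{Serre}, the loop $\Omega S^{2n-1}\to\Omega S^n$ of the Whitehead square induces an isomorphism on $\HH^{2n-2}(\,\cdot\,;\F_3)$. Thus $b$ has nonzero pullback to $\Omega S^{2n-1}$, again contradicting Theorem \ref{wein}.
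\end{proof}

\begin{theorem}\label{nofol}
Let $y\in Y$, and let $\mf c\supset\g_y$ be a transverse subalgebra, that is, $\varphi_*\mf c+\KK=\g$ for all $\varphi\in\GG$. Then $\mf c=\g$.
\end{theorem}

\begin{proof}
Otherwise Propositions \ref{quot} and \ref{fixed} give $\Phi:Y\to C$ and a fixed point of $G$ in $C$. The tangent representation there is a nonzero quotient of $\R^n$, and so is $\R^n$. The action thus has cohomogeneity one, with principal orbit $S^{n-1}$. A second non-principal orbit, if there is one, is a point or $\R P^{n-1}$. By the structure theorem for such actions \cite[IV.8]{Bredon}, $C$ is equivariantly diffeomorphic to $\R^n$, $S^n$ or $\R P^n$. Since $Y$ is simply connected, a fibration over $\R P^n$ lifts to one over $S^n$. Proposition \ref{sphere} leaves only $C=\R^n$.

Let $S_j\subset\GG$ be the set of products of at most $j$ time-one flows of generators of norm at most $j$. Fix $y_0\in Y$. By the existence of local sections, the interiors of the sets $S_jy_0$ exhaust $Y$. Since $\hM$ is closed, some compact subset of $\hN$ projects onto it. The preimage of this subset in $Y$ lies in one $S_jy_0$. Deck transformations commute with $\GG$, so any two frames at the same point of $\hN$ differ by an element of $S_{2j}$.

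On each fibre $V$, the equivariant map $\Phi:V\to\R^n$ has a zero, because the Euler class of $V\times_G\R^n$ is nonzero by (V1) and (V2). Hence $\Phi(Y)$ lies in the compact set $S_{2j}\cdot0$. This contradicts the surjectivity of $\Phi$.
\end{proof}

\section{Controllability Results}

\subsection{Independence of the Rolling Body}

\begin{theorem}\label{main}
Let $(\hM,\hg)$ be a closed connected Riemannian manifold of dimension $\hn$. Assume that $n=2$ and $\hn\geq4$, or that $n\geq3$ and $\hn\geq7n$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Sigma_R$ is completely controllable for some complete connected $(M,g)$ of dimension $n$;
\item[(ii)] $\Sigma_R$ is completely controllable for every such $(M,g)$;
\item[(iii)] $\EE_n$ is completely controllable on $Gr_n(T\hM)$.
\end{itemize}
These properties depend only on the unparametrized geodesics of $\hg$.
\end{theorem}

\begin{proof}
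By Proposition \ref{easy}, only (iii)$\Rightarrow$(ii) needs proof. Assume (iii). In view of Lemma \ref{trans}, we suppose that
\[
D=\g_x+\g_y\neq\g
\]
for some $(x,y)\in X\times Y$, and seek a contradiction.

\emph{Step 1. The groups $\GG_x$ and $\GG_y$ generate $\GG$.} Let $O$ be the orbit of $(x,y)$. The fibres of $O\to X$ and $O\to Y$ generate, by brackets, an invariant involutive distribution on $O$. By Lemma \ref{dist}, it corresponds to a subalgebra containing $\g_x$ and $\g_y$. Each conjugate of this subalgebra contains some $\g_{x'}$, so it is transverse by \eqref{span}. By Theorem \ref{nofol} it equals $\g$. Chow's theorem now joins any two points of $O$ by a chain of fibres. So the subgroup generated by $\GG_x$ and $\GG_y$ is transitive on $O$. It contains the stabilizer of $(x,y)$, and hence equals $\GG$.

\emph{Step 2. Comparison of orders of contact.} For a subspace $E\subset\g$, define
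\[
E^{(j)}=\{\xi\in\g:\ad\xi_1\cdots\ad\xi_r\,\xi\in E\ \text{ for all }0\leq r\leq j,\ \xi_i\in\g\}.
\]
This operation is monotone in $E$, commutes with $\GG$, and satisfies $(E^{(j)})^{(l)}=E^{(j+l)}$.

Let $\mf a$ and $\mf b$ be the largest subspaces of $D$ invariant under $\ad\g_x$ and $\ad\g_y$, respectively. Restricting the $\xi_i$ to $\g_x$ in the definition of $D^{(j)}$ gives a decreasing sequence with intersection $\mf a$. Its terms contain $\g_x$, which has finite codimension, so it stabilizes. The same holds for $\mf b$. Thus $D^{(k)}\subset\mf a\cap\mf b$ for some $k$.

By Lemma \ref{dist}, $\mf a$ is $\GG_x$-invariant and $\mf b$ is $\GG_y$-invariant. So $\varphi_*D\supset D^{(k)}$ for $\varphi\in\GG_x\cup\GG_y$. If $\varphi$ is a product of $r$ such elements, induction gives $\varphi_*D\supset D^{(rk)}$, and therefore
\[
\varphi_*\mf b\supset(\varphi_*D)^{(k)}\supset D^{((r+1)k)}\supset\mf b^{((r+1)k)}.
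\]
Let $\DD$ be the invariant distribution on $Y$ defined by $\mf b$, and put $\mf b_z=\{\xi:\xi(z)\in\DD|_z\}$. By Step 1 and homogeneity,
\begin{equation}\label{contact}
\text{for all }z,z'\in Y\text{ there is an }l\text{ such that }\mf b_z^{(l)}\subset\mf b_{z'}.
\end{equation}

\emph{Step 3. Passage to a finite quotient.} The closed sets $\{z:\mf b^{(l)}\subset\mf b_z\}$ cover $Y$. By Baire's theorem one of them, say for $l=l_0$, has an interior point $z_0$. By \eqref{contact}, $\mf b_{z_0}^{(l_1)}\subset\mf b$ for some $l_1$. With $l=l_0+l_1$, every element of $\mf b_{z_0}^{(l)}$ is then tangent to $\DD$ near $z_0$. By homogeneity the same holds at every point, with the same $l$.

If $\xi\in\g$ is tangent to $\DD$ on an open set, so are its brackets with elements of $\g$. Hence, for each $\xi$, the closed set $\{z:\xi\in\mf b_z^{(l)}\}$ is also open. It follows that $\mf i=\mf b^{(l)}$ is the set of elements everywhere tangent to $\DD$. This is a $\GG$-invariant ideal, and it contains the elements with zero $l$-jet at $y$. So $\mf l=\g/\mf i$ is a finite quotient. Since $\mf i\subset D$, we have $\mf l_x+\mf l_y\neq\mf l$. Dividing by the ideal $\bigcap_{x'\in X}\mf l_{x'}$ preserves this inequality, so we may assume that this ideal is zero.

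\emph{Step 4. Conclusion.} The fields of $\g$ are invariant under the deck transformations of $\hN$. So $z\mapsto\mf l_z$ descends to the compact manifold $V_n(\hM)$. It pushes the normalized Liouville measure to an invariant probability measure on the conjugacy class of $\mf l_y$. By Lemma \ref{furst}, there is an ideal $\mf j$ which normalizes every $\mf l_z$ and has compact quotient. Proposition \ref{compact} gives $\mf l=\KK+\mf j$.

The preimage in $\g$ of the normalizer of $\mf l_y$ is therefore transverse, and it contains $\g_y$. By Theorem \ref{nofol} it equals $\g$, so $\mf l_y$ is an ideal. Proposition \ref{lie}, applied to $\mf l/\mf l_y$, gives $\mf l_y=\mf l$. This contradicts Step 3.
\end{proof}

\subsection{Generic Metrics}

\begin{proposition}\label{jets}
Let $\hM$ be closed and $2\leq n<\hn$. The metrics for which $\EE_n$ is completely controllable contain an open dense set in the $C^\infty$ topology.
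\end{proposition}

\begin{proof}
On $V_n(\hM)$ put $\xi_j=(\ad B_1)^j[B_1,B_2]$. By Chow's theorem, it suffices that $\KK,\xi_1,\dots,\xi_k$ span every tangent space for some $k$.

At a frame $(e_i)$ spanning $P$, the field $\xi_j$ is the sum of the horizontal lift of a vector $v_j$ and the infinitesimal rotation of the frame by some $Z_j\in\so(T_{\hat x}\hM)$. With a prime for the covariant derivative along $B_1$, the structure equations give
\[
v_0=0,\quad Z_0=-\hat R(e_1,e_2),\quad v_{j+1}=v_j'-Z_je_1,\quad Z_{j+1}=Z_j'-\hat R(e_1,v_j).
\]
The tangent space modulo $\KK$ is $(P^\perp)^{n+1}$. There $\xi_j$ has the components
\[
v_j^\perp=j\,r_1^{j-1}+\cdots,\qquad (Z_je_i)^\perp=-r_i^j+\cdots\quad(1\leq i\leq n),
\]
where $r_i^j=((\hat\nabla^j_{e_1}\hat R)(e_1,e_2)e_i)^\perp$. In each formula, the dots involve fewer derivatives of the metric than the displayed term.

Once the frame and the $(j+1)$-jet of $\hg$ are fixed, $(r_1^j,\dots,r_n^j)$ is a surjective affine function of the derivatives of order $j+2$. To see this, take coordinates, orthonormal at the origin, with $\partial_i=e_i$ for $i\leq n$. For $\alpha>n$, add $\sum_{i\leq n}c_{i\alpha}x_1^{j+1}x_i$ to $\hg_{2\alpha}=\hg_{\alpha2}$. This changes the component $\alpha$ of $r_i^j$ by a nonzero multiple of $c_{i\alpha}$.

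Fix the value of the metric at a point, a frame, and a unit covector on $(P^\perp)^{n+1}$. Requiring that the covector annihilate $\xi_1,\dots,\xi_k$ imposes $k$ independent equations on the $(k+2)$-jet. Indeed, the equations are triangular in $r^1,\dots,r^k$ if the covector involves one of the last $n$ components, and in $r_1^0,\dots,r_1^{k-1}$ otherwise. So the jets at which spanning fails for some frame form a closed semialgebraic set of codimension at least $k-c$, with $c$ independent of $k$. For $k>c+\hn$, Thom's transversality theorem shows that an open dense set of metrics avoids these jets.
\end{proof}

Combining this with Theorem \ref{main}, we get the following.

\begin{corollary}\label{generic}
On a closed connected manifold of dimension $\hn\geq4$, there is a $C^\infty$-open and dense set of metrics on which every complete connected surface, and every complete connected Riemannian manifold of dimension $3\leq n\leq\hn/7$, rolls in a completely controllable way.
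\end{corollary}

\subsection{The Case $(n,\hn)=(2,3)$}

The next example uses a geometry of the class $\mathcal M_\beta$, which is also exceptional for rolling in equal dimension three \cite{CK}.

\begin{proposition}
Let $\hM$ be a non-round Berger three-sphere, scaled and oriented so that its unit Hopf field $\zeta$ satisfies $\hat\nabla_v\zeta=v\times\zeta$. Then $\EE_2$ is completely controllable, but the rolling of the unit sphere $S^2$ on $\hM$ is not.
\end{proposition}

\begin{proof}
Complete a frame by $e_3=e_1\times e_2$, and put $u=(\hg(\zeta,e_i))_i\in S^2$. Then $B_1u=(0,-u_3,u_2)$ and $B_2u=(u_3,0,-u_1)$. Let $(f_1,f_2)$ be a positive frame of $S^2\subset\R^3$ at the point $f_3$. The vector
\[
u_1f_2-u_2f_1-u_3f_3
\]
is invariant under $SO(2)$ and is annihilated by $B_1$ and $B_2$. It is thus a non-constant first integral on $Q$.

The isometry group $U(2)$ commutes with the generators and is transitive on each level of $u$. Every orbit of the generators in $V_2(\hM)$ meets every level. So it suffices to find one open orbit.

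Let $J$ be the vertical field which rotates the frame about $\zeta$. Differentiating $\hat\nabla_v\zeta=v\times\zeta$ shows that $\hat R$ differs from the tensor of constant curvature one by a tensor annihilating $\zeta$. Hence $[B_1,B_2]\equiv\mu u_3J$ modulo $\so(2)$, with $\mu\neq0$ because $\hM$ is not round. At a frame with $0<|u_3|<1$, the fields $J$, $[B_1,J]$ and $[B_2,J]$ are therefore tangent to the orbit. They annihilate $u$, and the last two project to the basis $-\zeta\times e_1,-\zeta\times e_2$ of $\zeta^\perp$. Finally, $du$ maps $\KK$ onto $T_uS^2$. Its kernel in $\KK$ projects to the line of $u_1e_1+u_2e_2$, which is not in $\zeta^\perp$. The orbit thus has dimension six, and is open.
\end{proof}

\section{Appendix}

We prove here the two facts on Lie algebras used above.

\begin{lemma}\label{furst}
Let a connected Lie group $L$ act linearly on a finite-dimensional real vector space. Let $\mathcal O$ be an orbit in one of its Grassmannians, carrying an invariant probability measure. If $\mf j$ is the ideal acting trivially on $\mathcal O$, then $\mathrm{Lie}(L)/\mf j$ is compact.
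\end{lemma}

\begin{proof}
Embed $\mathcal O$ by Pl\"ucker coordinates, and let $\mathbb P(E)$ be its span. Being a connected analytic manifold, $\mathcal O$ lies in no finite union of proper subspaces of $\mathbb P(E)$. So a projective transformation fixing $\mathcal O$ pointwise is the identity. Furstenberg's lemma \cite[\S3.2]{Zimmer} states that a probability measure with non-compact stabilizer in $PGL(E)$ is supported on a union of two proper subspaces. The support of our measure contains $\mathcal O$. Hence $\mathrm{Lie}(L)/\mf j$ embeds in the Lie algebra of a compact group.
\end{proof}

\begin{lemma}\label{wedge}
Let $\mf s$ be a compact semisimple Lie algebra, and let $\mf p$ be a subalgebra containing no nonzero ideal. If $\kappa\in\Lambda^2\mf s$ has zero image in $\Lambda^2(\mf s/\mf p')$ for every conjugate $\mf p'$ of $\mf p$, then $\kappa=0$.
\end{lemma}

\begin{proof}
Put $\mf m=\mf p^\perp$. We must show that the conjugates of $\Lambda^2\mf m$ span $\Lambda^2\mf s$. For each simple ideal, write $\Lambda^2\mf s_i=\ad\mf s_i\oplus U_i$. By Wolf \cite{Wolf}, the real module $U_i$ is irreducible if $\dim\mf s_i>3$; otherwise it is zero. The modules $\ad\mf s_i$, the nonzero $U_i$, and the $\mf s_i\otimes\mf s_j$ for $i<j$ are irreducible and pairwise inequivalent. It is therefore enough to see that $\Lambda^2\mf m$ has nonzero projection to each.

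The projection $\mf m_i$ of $\mf m$ to $\mf s_i$ is the orthogonal complement of the proper subalgebra $\mf p\cap\mf s_i$. We have $[\mf m_i,\mf m_i]\neq0$, since otherwise $\mf m_i$ would be a nonzero abelian ideal. This deals with $\ad\mf s_i$ and shows that $\dim\mf m_i\geq2$.

If $\dim\mf s_i>3$, no $\ad\xi$ has rank two, because $\mf s_i$ cannot act effectively by Killing fields on a surface. So a nonzero decomposable element of $\Lambda^2\mf m_i$ has nonzero projection to $U_i$. Finally, for generic $\xi,\eta\in\mf m$, the components $\xi_i,\eta_i$ are independent and $\xi_j\neq0$. Then $\xi_i\otimes\eta_j-\eta_i\otimes\xi_j\neq0$.
\end{proof}

\noindent\textbf{Note on Proposition \ref{quot}.} Its hypothesis, and likewise the opening sentence of Section \ref{fol}, must be read in the narrower form imposed in its proof: $\varphi_*\mf c+\KK=\g$ for \emph{every} $\varphi\in\GG$. We do not prove it when this is assumed at a single point. Theorem \ref{nofol} is stated with the narrower hypothesis, which is verified at both of its uses (Steps 1 and 4 of the proof of Theorem \ref{main}). The results announced in the abstract and the introduction are unaffected.

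\end{document}
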